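\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{{\mathbb E}}
\newcommand{\Py}{{\mathbb P}}
\newcommand{\rv}[1]{\bm{\mathrm{#1}}}
\newcommand{\Ht}{\tilde{\mathcal H}}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\eff}{\mathcal E}
\newcommand{\ha}{\mathsf a}
\newcommand{\hb}{\mathsf b}
\newcommand{\hz}{\mathsf z}

\begin{document}

\title{Greedy Hypothesis Verification:\\ Attainable Rates and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hypothesis verification, an agent selects experiments so that its confidence in the true hypothesis grows as fast as possible. The optimal rate is the value of a finite zero-sum game. The KLZ strategy of Kartik, Nayyar and Mitra plays a best response to the posterior in this game, and was conjectured to be optimal. This paper determines which fractions of the optimal rate KLZ can achieve. For finite models with rational data, they are exactly the numbers in $(0,1]$ that are lower limits of computable sequences. For membership queries with a fixed noise level, the interval becomes $(\kappa,1]$ for an explicit constant $\kappa$, and no algorithm approximates the rate within a factor better than $\kappa$. This inapproximability extends to the information gain and extrinsic Jensen-Shannon strategies. A second construction uses the observation noise to erase the effect of the prior. It gives a finite model in which KLZ has the same uncomputable rate from every prior. Recognizing the models in which KLZ is optimal is shown to be $\Pi^0_3$-complete, and hence strictly harder than the halting problem.
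\end{abstract}

\section{Introduction}
An agent that already favors one hypothesis must still rule out all the others. Kartik, Nayyar and Mitra \cite{knm} call this task \emph{hypothesis verification}. They measure progress by the posterior log-odds of the hypothesis, and show that its best growth rate $R^*$ is the value of a matrix game whose payoffs are Kullback-Leibler divergences. An open-loop randomized strategy attains $R^*$, but approaches it slowly.

They therefore propose an adaptive strategy, KLZ, which treats the posterior on the alternate hypotheses as the opponent's mixed strategy and plays a best response. KLZ does very well in their simulations, and they conjecture that it is asymptotically optimal. They also give a way to certify a strategy: it suffices to use only \emph{critical} experiments and to satisfy a \emph{stability criterion}.

We ask which numbers can occur as the \emph{efficiency} of KLZ, that is, its rate divided by $R^*$, and whether the efficiency can be determined from the model. Since $R^*$ solves a linear program, one might expect a similar finite description for KLZ. We show that none exists. Our results are the following.
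\begin{enumerate}
\item We find the set of efficiencies exactly, both for general rational models and for membership queries at each noise level.
\item We find the exact factor within which the rate can be approximated in query models. Any better factor is impossible already in one fixed model in which all experiments are critical. The impossibility extends to two other standard greedy strategies.
\item We construct models in which the posterior, from any prior, almost surely settles into a prescribed computation. Their rates do not depend on the prior and can be uncomputable.
\item We show that optimality of KLZ is $\Pi^0_3$-complete, even among models whose rate does not depend on the prior.
\end{enumerate}

Section \ref{sec:form} sets up the problem. Section \ref{sec:skel} removes the noise from query models and derives necessary conditions on the efficiency. Section \ref{sec:mach} encodes counter machines in the posterior. Section \ref{sec:rates} characterizes the attainable rates and Section \ref{sec:free} removes the dependence on the prior. Section \ref{sec:num} gives small examples, including a counterexample to the conjecture, and Section \ref{sec:conc} concludes.

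\subsection{Prior Work}
The max-min rate goes back to Chernoff \cite{chernoff}, who also showed that a natural deterministic rule can miss it. Positive results for greedy rules either restrict the model or modify the rule. Conditions for optimality are given in \cite{ejs} for the extrinsic Jensen-Shannon (EJS) rule and in \cite{tf} for classification on partially ordered sets. Probing the most likely alternative is optimal for homogeneous anomaly models \cite{anom}. In general models, a variant of KLZ is optimal if the posterior is raised to a power that vanishes with the horizon \cite{fixed}. These results do not determine the rate of KLZ in general. Our query models are those of noisy generalized binary search \cite{nowak}.

Undecidability is known for the optimal value of a general partially observable decision process \cite{mhc}, whereas here the optimal value is easy to compute. Closer to our work are the counter machine reductions of Gamarnik \cite{gam} and Gamarnik and Katz \cite{gk} for the stability of queueing policies. Computations have also been embedded in replicator and multiplicative weights dynamics in games \cite{afp,hirota}. Those simulations are deterministic. Ours must work with Bayes updates, in which every observation can be misleading.

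Several ingredients are borrowed. The noiseless recursion of Section \ref{sec:skel} is multiplicative weights against a best response, and the lower bound $\kappa$ comes from the potential argument of Freund and Schapire \cite{fs}. The way errors are undone resembles the backtracking walk of \cite{frpu}. The grid of Section \ref{sec:rates} adapts the classical bad examples for greedy set cover \cite{johnson}. Restarting a machine to handle arbitrary initial conditions is an idea from \cite{bbkpt}. Describing the values of an invariant by a computability class follows Hochman and Meyerovitch \cite{hm}.

\subsection{Notation}
Boldface capitals denote random variables, and logarithms are natural. The Kullback-Leibler divergence is written $D(p\|q)$. For a vector $w$ and a set $S$ of indices, $w(S)=\sum_{j\in S}w_j$. A \emph{$\Sigma_2$ number} is the lower limit of a computable sequence of rationals \cite{zw}. Such a number need not be computable; an example is $\sum 2^{-n}$, summed over the halting programs $n\geq1$. A property is $\Pi^0_3$ if it has the form $\forall\exists\forall$ followed by a decidable predicate.

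\section{Problem Formulation}\label{sec:form}
A \emph{model} consists of finite sets $\mathcal H\ni1$, $\mathcal U$ and $\mathcal Y$ of hypotheses, experiments and observations, with strictly positive distributions $p^u_h$ on $\mathcal Y$. It is \emph{rational} if all the $p_h^u(y)$ are rational. Priors have full support. Hypothesis $1$ is being verified, and all probabilities are conditioned on its being true.

Let $\rho(n)$ be the posterior before the $n$th experiment. For $j\in\Ht=\mathcal H\setminus\{1\}$, define the \emph{weight} $w_j=\rho_j/\rho_1$ and let $\tilde\rho_j=w_j/w(\Ht)$. Observing $y$ in experiment $u$ multiplies $w_j$ by $p^u_j(y)/p^u_1(y)$. The confidence is
\[
\mathcal C_1(\rho)=\log\frac{\rho_1}{1-\rho_1}=-\log w(\Ht).
\]
The rate of a strategy $g$ is $J(g)=\liminf_N J_N(g)$, where
\[
J_N(g)=\frac1N\E^g[\mathcal C_1(\rho(N+1))-\mathcal C_1(\rho(1))].
\]
By \cite[Theorem IV.2]{knm}, the largest possible rate is
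\begin{equation}\label{game}
R^*=\max_{\alpha}\min_{j\neq1}\sum_u\alpha_uD(p_1^u\|p_j^u),
\end{equation}
where $\alpha$ ranges over distributions on $\mathcal U$. We assume $R^*>0$.

\begin{definition}[KLZ and its efficiency]
KLZ selects the experiment that maximizes $\sum_{j\neq1}\tilde\rho_jD(p_1^u\|p_j^u)$, with ties broken in a fixed order. Its efficiency is $\eff=J(\mathrm{KLZ})/R^*$.
\end{definition}

We say that \emph{all experiments are critical} if some maximizer in (\ref{game}) has full support. In that case an optimal strategy $\beta^*$ of the minimizing player satisfies $\sum_j\beta_j^*D(p_1^u\|p_j^u)=R^*$ for every $u$. Since $\log\tilde\rho_j=\log w_j+\mathcal C_1$, it follows that
\begin{equation}\label{stab}
\liminf_{N}\frac1N\sum_{j\neq1}\beta_j^*\E^g\log\tilde\rho_j(N+1)=J(g)-R^*.
\end{equation}
The stability criterion of \cite{knm} asks that the left side vanish. When all experiments are critical, it is thus equivalent to optimality.

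\subsection{Noisy Membership Queries}
Fix a rational $\epsilon\in(0,1/2)$. In a \emph{query model} with noise $\epsilon$, the experiments are distinct subsets $u\subseteq\Ht$. The answer is $1$ with probability $1-\epsilon$ if the true hypothesis lies in $u$, and with probability $\epsilon$ otherwise. The first simulation in \cite{knm} uses such a model. Let
\[
\theta=\frac{\epsilon}{1-\epsilon},\quad D=(1-2\epsilon)\log\frac1\theta,\quad \kappa=\frac{1-\theta}{\log(1/\theta)}.
\]
Then $D(p_1^u\|p_j^u)$ equals $D$ for $j\in u$ and $0$ otherwise. So KLZ selects the \emph{heaviest} query, the one that maximizes $w(u)$. Let $T_u$ be the map that multiplies the weights in $u$ by $\theta$. The answer $0$ applies $T_u$, and the answer $1$ applies $T_u^{-1}$.

\section{Necessary Conditions}\label{sec:skel}
In a query model, the \emph{skeleton} is the path that KLZ follows when every answer is $0$. Thus $w^0=w(1)$, $u_k$ is the query selected at $w^k$, and $w^{k+1}=T_{u_k}w^k$. Let $\phi(k)=-\log w^k(\Ht)$. A query $u$ has \emph{margin} $\gamma$ at $w$ if $w(u)-w(v)\geq\gamma w(\Ht)$ for all $v\neq u$.

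Let $\rv X_n$ be the number of zeros minus the number of ones among the first $n$ answers, and let $\rv K_n=\max_{0\leq i\leq n}\rv X_i$. The first lemma shows that KLZ undoes every wrong answer.

\begin{lemma}\label{skeleton}
After $n$ answers the weight vector is $T_{u_k}^{-h}w^k$ and the next query is $u_k$, where $k=\rv K_n$ and $h=\rv K_n-\rv X_n$. If $u_k$ has margin $\gamma$ at $w^k$, it has margin $\gamma$ at this vector too. Moreover,
\begin{equation}\label{rate}
J(\mathrm{KLZ})=(1-2\epsilon)\liminf_k\phi(k)/k.
\end{equation}
\end{lemma}
\begin{proof}
Let $u$ be heaviest at $w$, and let $w'=T_u^{-h}w$ with $h\geq1$. For $v\neq u$ the set $u\setminus v$ is nonempty, so
\[
w'(u)-w'(v)=\theta^{-h}w(u\setminus v)-w(v\setminus u)
\]
is positive. It is also at least $\theta^{-h}(w(u)-w(v))$, while $w'(\Ht)\leq\theta^{-h}w(\Ht)$. The first two claims follow by induction on $n$.

Whatever the queries, $\rv X_n$ is a simple random walk with drift $1-2\epsilon$. Hence $\Py[\rv K_N-\rv X_N\geq h]\leq\theta^h$ and $\E|\rv X_N-(1-2\epsilon)N|\leq\sqrt N$. One application of $T_u^{\pm1}$ changes the confidence by at most $\log(1/\theta)$. Therefore
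\[
\E\,\mathcal C_1(\rho(N+1))=\phi(\lfloor(1-2\epsilon)N\rfloor)+O(\sqrt N),
\]
which gives (\ref{rate}).
\end{proof}

\begin{lemma}\label{necessary}
For a rational model and a rational prior, $\eff$ is a $\Sigma_2$ number in $(0,1]$, and a sequence with lower limit $\eff$ can be computed from the data. In a query model, $\eff>\kappa$.
\end{lemma}
\begin{proof}
The posteriors are rational, so KLZ compares rational combinations of logarithms of rationals. Such a comparison is decided by clearing denominators and exponentiating. Hence $J_N/R^*$ can be computed to within $1/N$, which gives the required sequence.

By (\ref{game}), the selected experiment always satisfies
\begin{equation}\label{score}
\sum_j\tilde\rho_jD(p_1^u\|p_j^u)\geq R^*.
\end{equation}
So some $j$ with $p_j^u\neq p_1^u$ has $\tilde\rho_j$ bounded below by a constant of the model. This $j$ carries a constant fraction of $\Psi=\sum_i\sqrt{w_i}$. In conditional mean, each $\sqrt{w_i}$ is multiplied by $\sum_y\sqrt{p_1^u(y)p_i^u(y)}\leq1$, with strict inequality for $i=j$. Thus $\E\Psi$ decays geometrically. Since $\mathcal C_1\geq-2\log\Psi$, Jensen's inequality gives $\eff>0$.

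In a query model, (\ref{score}) says $\tilde\rho(u)\geq R^*/D$. Hence
\[
\phi(k+1)-\phi(k)\geq-\log\big(1-(1-\theta)R^*/D\big).
\]
The right side is a constant larger than $(1-\theta)R^*/D$, and (\ref{rate}) gives $\eff>\kappa$.
\end{proof}

\section{Counter Machine Formulation}\label{sec:mach}
A \emph{machine} has nonnegative integer counters $c_1,\dots,c_\nu$, a finite set $\mathcal Q$ of instructions, and a set $\mathcal T$ of transitions between them. There are three kinds of instruction. A \emph{jump} has one outgoing transition, which changes no counter. An \emph{increment} has one, which adds $1$ to a counter. A \emph{test} of $c_l$ has two: a \emph{zero} transition, taken if $c_l=0$, and a \emph{decrement}, which is taken otherwise and subtracts $1$.

By inserting jumps, we assume that no transition leads from an instruction to itself. A \emph{configuration} is an instruction together with the counter values. Every instruction has a label $0$ or $1$. For a run, let $\lambda_t$ be the average of the first $t$ labels, and let $\bar\lambda=\limsup_t\lambda_t$.

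\begin{lemma}\label{program}
Let $n$ be the index of a program that lists an infinite sequence $(x_s)$ of rationals in $[0,1]$.

(a) There is one machine, independent of $n$, whose run on input $n$ has $\bar\lambda=\limsup_sx_s$.

(b) From $n$ one can construct a machine with a \emph{standard run} that has $\bar\lambda=\limsup_sx_s$, such that the run from any configuration eventually joins the standard run. The machine contains a cycle made of an increment and a zero transition, whose two instructions have label $0$.
\end{lemma}
\begin{proof}
Replace $x_s$ by the last term listed within $s$ steps, or by $0$ if there is none. This preserves the upper limit, and makes $a_s=\lfloor s!\,x_s\rfloor$ primitive recursive in $(n,s)$.

A \emph{loop program} is built from increments by concatenation and by loops of the form ``while $c>0$, decrement $c$ and run a loop program that does not touch $c$''. Loop programs compute all primitive recursive functions \cite{mr}. By induction on the nesting, they reach their exit from any configuration.

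Let $\mathsf P$ be a loop program that preserves $n$ and $s$, writes $s!-a_s$ and $a_s$ in two counters, and clears its workspace. Let $\mathsf W$ run a copy of $\mathsf P$ on $(n,1),\dots,(n,s)$ in turn and erase the results. Its running time $\ell_s$ is nondecreasing, tends to infinity, and is at least that of $\mathsf P$.

The machine repeats the following phase. It increments $s$, runs $\mathsf P$, and calls $\mathsf W$ a total of $s!-a_s$ times, all with label $0$. It then calls a copy of $\mathsf W$ a total of $a_s$ times, with label $1$.

Phase $s$ lasts $(1+o(1))s!\,\ell_s$ steps, of which $(x_s+o(1))s!\,\ell_s$ have label $1$. All earlier phases together last $O((s-1)!\,\ell_s)$ steps. So $\lambda_t=x_s+o(1)$ at the end of phase $s$. Within a phase, $\lambda_t$ first falls and then rises. This proves (a).

For (b), start each phase with three further operations, all with label $0$. First, increment a spare counter and test it, returning to the increment on zero. This supplies the required cycle, and any run leaves it. Second, clear every counter except $s$. Third, load the constant $n$. The standard run starts a phase with all counters zero. Any run reaches the start of a phase, and after these operations it is in a configuration of the standard run.
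\end{proof}

We now build a query model from a machine. Its set $\M$ of alternate hypotheses consists of two \emph{clocks} $\ha$ and $\hb$, the instructions, the transitions, and $\mathcal Z=\{\hz_0,\dots,\hz_\nu\}$. A transition $e$ from $q$ to $q'$ gives two queries:
\begin{align*}
A_e&=\{\ha,q\}\cup(\mathcal T\setminus\{e\})\cup Z_e,\\
B_e&=\{\hb,e\}\cup(\mathcal Q\setminus\{q'\})\cup Z'_e,
\end{align*}
where $Z_e$ and $Z'_e$ are as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
transition $e$ & $Z_e$ & $Z'_e$\\
\hline
decrement of $c_l$ & $\mathcal Z\setminus\{\hz_l\}$ & $\emptyset$\\
increment of $c_l$ & $\mathcal Z\setminus\{\hz_0\}$ & $\{\hz_0,\hz_l\}$\\
jump or zero & $\mathcal Z\setminus\{\hz_0\}$ & $\{\hz_0\}$\\
\hline
\end{tabular}
\end{center}
Fix rationals $\zeta\in(\theta,1)$ and $\eta>0$. The \emph{code} of the configuration $(q,c_1,\dots,c_\nu)$ is the weight vector
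\begin{gather*}
w_\ha=1,\qquad w_\hb=\zeta,\qquad w_e=\eta\quad(e\in\mathcal T),\\
w_q=\eta,\qquad w_p=\eta\theta\quad(p\in\mathcal Q\setminus\{q\}),\\
w_{\hz_0}=\eta^2\zeta,\qquad w_{\hz_l}=\eta^2\theta^{c_l}\quad(l\geq1).
\end{gather*}

\begin{lemma}\label{core}
For all small $\eta$ there is $\gamma>0$ with the following property. Suppose that the machine takes transition $e$ from a configuration with code $w$ to one with code $w'$. Then $A_e$ has margin $\gamma$ at $w$, $B_e$ has margin $\gamma$ at $T_{A_e}w$, and $T_{B_e}T_{A_e}w=\theta w'$.
\end{lemma}
\begin{proof}
Every query has weight $W_0+\eta W_1+\eta^2W_2$, with coefficients bounded independently of the configuration. It therefore suffices to win each comparison by a fixed amount at the first order at which the two weights differ.

Let $e$ lead from $q$ to $q'$. At $w$, the $A$-queries win at order $1$, because $1>\zeta$. At order $\eta$, the query $A_f$ has coefficient $|\mathcal T|$ if $f$ leaves $q$, and $|\mathcal T|-1+\theta$ otherwise. This leaves one candidate unless $q$ tests some $c_l$. In that case the weight of the zero query minus that of the decrement query is $\eta^2(\theta^{c_l}-\zeta)$. This equals $\eta^2(1-\zeta)$ if $c_l=0$, and is at most $-\eta^2(\zeta-\theta)$ otherwise.

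At $T_{A_e}w$, the $B$-queries win at order $1$, because $\zeta>\theta$. All instructions and transitions now have weight $\eta\theta$, except that $e$ has weight $\eta$. So $B_e$ wins at order $\eta$.

After $B_e$, the instruction $q'$ and all transitions have weight $\eta\theta$, and the other instructions have weight $\eta\theta^2$. Each of $\ha,\hb,\hz_0$ has been queried once. Finally, $\hz_l$ has been queried $0$, $1$ or $2$ times according as $c_l$ changed by $-1$, $0$ or $1$.
\end{proof}

The comparisons at orders $1$ and $\eta$ use only an upper bound on the counter weights. We take $\eta$ small enough that they keep a fixed margin for arbitrary counter weights up to $2\eta^2/\theta$.

\section{Attainable Rates}\label{sec:rates}
We next let the labels control the rate. The device is a grid of hypotheses that can be queried either by its $r$ rows or by its $r'>r$ columns.

\begin{lemma}\label{grid}
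There are integers $r$ and $r'\geq r+2$, with $(r+3)/(r'+2)$ arbitrarily close to $\kappa$, and rational probability vectors $\pi,\pi'$ of lengths $r,r'$, such that $\pi_1=\pi'_1$ and
\begin{equation}\label{gridcond}
\begin{gathered}
\pi_1>\pi_2>\dots>\pi_r>\theta\pi_1,\\
\pi_i>\pi_1\Big(1-(1-\theta)\sum_{l<i}\pi_l\Big)\quad(i\geq2),
\end{gathered}
\end{equation}
and the same inequalities hold for $\pi'$.
\end{lemma}
\begin{proof}
Take $r'$ large, and let $r$ be the least integer above $(1-\theta)/(1-\theta^{1/r'})$. Then $r/r'\to\kappa<1$.

If $\pi_i\propto p^{i-1}$, then $\pi_i/\pi_1=1-(1-p^r)\sum_{l<i}\pi_l$. So (\ref{gridcond}) holds for $\theta^{1/r}<p<1$. As $p$ varies, $\pi_1$ covers the interval $(1/r,(1-\theta^{1/r})/(1-\theta))$. By the choice of $r$, this interval meets the corresponding interval for $r'$. This gives real solutions. The inequalities are strict and the equations are linear with integer coefficients, so rational solutions exist nearby.
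\end{proof}

\begin{theorem}\label{universal}
Fix the noise $\epsilon$ and a number $\kappa'\in(\kappa,1)$. There are a rational $\kappa_0\in(0,\kappa')$ and a query model, in which all experiments are critical, with the following property. From a program listing any sequence $(x_s)$ of rationals in $[\kappa_0,1]$, one can compute a rational prior for which
\[
\eff=\liminf_s x_s.
\]
The efficiency is constant in a neighborhood of this prior.
\end{theorem}
\begin{proof}
Choose the grid so that $\kappa_0:=(r+3)/(r'+2)<\kappa'$, and let $d=r'-r$. Take the machine of Lemma \ref{program}(a), and let $\bar\lambda$ refer to its run. Slow it down by placing $d-1$ jumps before each instruction. In each resulting chain of $d$ instructions, give the first the label $1$ and the others the original label. At least $t/d$ of the first $t$ labels of the slowed run then equal $1$.

\emph{The model.} By (\ref{gridcond}), we can choose rationals $\sigma$ and $\zeta<1$ such that all $\sigma\pi_i$ and $\sigma\pi'_l$ lie in $(\theta,\zeta)$. Build the model of Section \ref{sec:mach} for the slowed machine, and start from the code of its initial configuration. Add the following.
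\begin{itemize}
\item Hypotheses $(i,l)$ of weight $\sigma\pi_i\pi'_l$, with one query for each row and each column.
\item Hypotheses $\mathsf m_0,\mathsf m_1$ of weight $\eta^2$. Put $\mathsf m_0$ in the first row and $\mathsf m_1$ in the first column. If $e$ leaves an instruction with label $b$, put $\mathsf m_{1-b}$ in $B_e$.
\item A hypothesis $\mathsf f$ of weight $\eta^2$, placed in the last $d$ columns.
\item A spare query, consisting of all alternate hypotheses other than the clocks and the grid cells.
\end{itemize}

\emph{The skeleton.} We claim that, for small $\eta$, the skeleton consists of one \emph{round} for each transition $e$ of the run. The round consists of $A_e$ and $B_e$, followed by all rows in order if the label is $0$, or by all columns in order if it is $1$.

We argue by induction, dividing the weights by $\theta$ after each round. A round of this form queries every cell and both $\mathsf m_0,\mathsf m_1$ exactly once, so their weights are restored. It queries $\mathsf f$ exactly $d$ times if the label is $1$. The slowdown therefore keeps $w_{\mathsf f}\leq\eta^2$, and we may again compare weights order by order.

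At order $1$, the rows and columns initially weigh less than $\zeta$, and the spare query weighs nothing. The new hypotheses lie in no $A$-query, and enter the $B$-queries only at order $\eta^2$. So $A_e$ and $B_e$ are selected as in Lemma \ref{core}. After that, all $A$- and $B$-queries weigh at most $\theta$ at order $1$.

The first row and the first column now lead, and are tied at order $1$. If the label is $b$, then $\mathsf m_b$ has weight $\eta^2$ and $\mathsf m_{1-b}$ has weight $\eta^2\theta$. This breaks the tie as claimed.

Suppose that rows $1,\dots,i-1$ have been queried, where $2\leq i\leq r$. At order $1$, these rows weigh less than $\theta$, row $i$ weighs $\sigma\pi_i>\theta$, and later rows weigh less than row $i$. Every column weighs at most $\sigma\pi_1(1-(1-\theta)\sum_{l<i}\pi_l)$. By (\ref{gridcond}), row $i$ is next. The argument for columns is the same. This proves the claim, with a margin $\gamma>0$ that depends on neither the input nor the time.

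\emph{The rate.} Up to bounded factors, the total weight after $t$ rounds is $\theta^t$. An original instruction with label $b$ takes $d$ rounds and $d(r+3+(d-1)b)$ queries. By (\ref{rate}),
\begin{equation}\label{Jgrid}
J(\mathrm{KLZ})=\frac{D}{r+3+(d-1)\bar\lambda}.
\end{equation}
Multiplying the initial weights by factors in $[1-\gamma/2,1+\gamma/2]$ changes no query of the skeleton, and so does not change the rate.

\emph{The optimal rate.} Each query contains exactly one of the $r+3$ hypotheses $\ha,\hb,\mathsf f,(1,1),\dots,(r,r)$. Hence $R^*\leq D/(r+3)$.

Conversely, let $\tau=1/(2d|\mathcal T|)$. Give mass $1/|\mathcal T|$ to each $A_e$ and each $B_e$, mass $1-\tau$ to each row, $\tau$ to each column, and $1-d\tau$ to the spare query. The masses are positive and sum to $r+3$. The queries containing a given clock, a given cell, or $\mathsf f$ have total mass $1$. Any other alternate hypothesis lies in the spare query and in some $A_e$ or $B_e$, so it receives more than $1$. Thus $R^*=D/(r+3)$, and all experiments are critical.

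By (\ref{Jgrid}), it remains to give the machine a program for the sequence $(r+3)(1/x_s-1)/(d-1)$, which lies in $[0,1]$.
\end{proof}

\begin{corollary}\label{values}
With rational priors, the efficiencies of query models with noise $\epsilon$ are exactly the $\Sigma_2$ numbers in $(\kappa,1]$. The efficiencies of all rational models are exactly the $\Sigma_2$ numbers in $(0,1]$.
\end{corollary}
\begin{proof}
Necessity is Lemma \ref{necessary}. Given a $\Sigma_2$ number $x\in(\kappa,1]$, apply Theorem \ref{universal} with $\kappa'<x$ and clip a sequence for $x$ to $[\kappa_0,1]$. The second statement follows because $\kappa\to0$ as $\epsilon\to0$.
\end{proof}

In every query model, the estimate $\hat J=\kappa R^*$ of $J=J(\mathrm{KLZ})$ satisfies $\kappa J\leq\hat J\leq J$. No algorithm improves on this factor.

\begin{corollary}\label{gap}
In the model of Theorem \ref{universal}, no algorithm distinguishes the rational priors with $\eff=1$ from those with $\eff=\kappa_0$. Hence no algorithm always returns $\hat J$ with $\kappa'J\leq\hat J\leq J$, and none decides the stability criterion for KLZ.
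\end{corollary}
\begin{proof}
Given a Turing machine, let $x_s=\kappa_0$ if it halts within $s$ steps, and $x_s=1$ otherwise. The last assertion follows from (\ref{stab}).
\end{proof}

The \emph{information gain} strategy maximizes the mutual information between the hypothesis and the next observation. The EJS strategy \cite{ejs} maximizes
\[
\sum_i\rho_i\,D\Big(p_i^u\,\Big\|\,\sum_{j\neq i}\frac{\rho_j}{1-\rho_i}p_j^u\Big).
\]

\begin{corollary}
Let $g$ be either strategy and let $\delta>0$. The priors in Theorem \ref{universal} can be computed so that $|J(g)/R^*-\liminf_sx_s|<\delta$. Hence no algorithm approximates $J(g)$ in query models within a factor larger than $\kappa$.
\end{corollary}
\begin{proof}
When $\rho_1\geq1/2$, the information gain is strictly increasing in $\rho(u)$. The EJS objective is within $(1-\rho_1)\log(1/\theta)$ of the divergence in its term $i=1$, and that divergence is a continuous, strictly increasing function of $\tilde\rho(u)$. By Lemma \ref{skeleton}, KLZ always has margin $\gamma$. So there is $w_0>0$ such that $g$ agrees with KLZ as long as $w(\Ht)\leq w_0$.

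Scale the initial weights so that $w(\Ht)\leq\delta'w_0$. This does not affect KLZ. Under hypothesis $1$, $w(\Ht)$ is a nonnegative martingale, so it ever exceeds $w_0$ with probability at most $\delta'$. Running both strategies on the same answers gives $|J_N(g)-J_N(\mathrm{KLZ})|\leq2\delta'\log(1/\theta)$ for all $N$. Now take $\delta'$ small.
\end{proof}

\section{Rates That Do Not Depend on the Prior}\label{sec:free}
So far the computation has been written into the prior. In practice, verification starts from whatever posterior an exploration phase leaves behind. We now show that the uncomputable rate can belong to the model alone.

\begin{theorem}\label{free}
From a program listing any sequence $(x_s)$ of rationals in $[0,1]$, one can construct a rational model and a computable number $\Delta>0$ such that, for every prior,
\[
J(\mathrm{KLZ})=R^*-\Delta\limsup_sx_s.
\]
\end{theorem}

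We add experiments that KLZ prefers when the posterior is visibly not a code. They pull the weights into a bounded region and perturb them at random. Once the posterior is close to a code, they are never selected again.

\subsection{Construction}
Apply Section \ref{sec:mach} to the machine of Lemma \ref{program}(b), with $\epsilon=1/5$, $\theta=1/4$ and $\zeta=1/2$. Let $m=|\M|$ and $\B=\M\setminus\{\hz_1,\dots,\hz_\nu\}$. The alternate hypotheses are those in $\M$ and one more, denoted $*$.

A \emph{state} is a vector $(w_j)_{j\in\M}$ up to a common factor. Distances between states are measured in the maximum norm on log-weights. A state is \emph{regular} if it is one of the vectors $w$ or $T_{A_e}w$ in Lemma \ref{core}.

For a query $u$, let $n^u_{ij}$ be the supremum of $w_i/w_j$ over the regular states at which $u$ is heaviest. It is finite if $j\in\B$. If $i,j\in\B$, the ratio is the same at all these states. Call a pair $(i,j)$ with $i\neq j$ \emph{admissible} for $u$ if
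\begin{equation}\label{adm}
n^u_{ij}<\infty\quad\text{and}\quad(i\in u\Rightarrow j\in u).
\end{equation}
In a test of $c_l$, the pair $(\hz_0,\hz_l)$ is admissible for the $A$-query of the zero transition, and $(\hz_l,\hz_0)$ is admissible for that of the decrement. Both have $n^u_{ij}=1/2$.

Each admissible pair gives a \emph{fine guard} of $u$. If $j\in\B$, it also gives a \emph{coarse guard} of $u$. A guard $g$ has positive parameters $D_g,D'_g$ and a threshold $\Lambda_g=D_g/D'_g$. If its pair is $(i_g,j_g)$, it \emph{holds} when $w_{i_g}\leq\Lambda_gw_{j_g}$.

A \emph{bit against $S$} is the answer to the query $S$ at some rational noise level. The divergences of such bits are dense in $(0,\infty)$, and their log-likelihood ratios tend to zero with the divergence. Let $\mu_0,\mu_1$ be positive rational distributions on a finite set. A \emph{sample against $S$} has law $\mu_1$ under the hypotheses in $S$ and law $\mu_0$ under all others.

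The experiments are the pairs $(u,G)$, where $u$ is a query and $G$ is a set of guards of $u$. The experiment is \emph{plain} if $G=\emptyset$, and is an \emph{alarm} otherwise. It returns the following conditionally independent observations.
\begin{enumerate}
\item The answer to $u$, with noise $\epsilon$.
\item For each guard $g\notin G$, of any query, a bit against $\M$ with divergence $D_g$.
\item For each $g\in G$, a bit against $\M\setminus\{j_g\}$ with divergence $D_g$, and a bit against $\{i_g\}$ with divergence $D'_g$.
\item A bit against $\M$ with divergence $\Delta$, if $b(u)=0$. Here $b(A_e)=b(B_e)$ is the label of the instruction that $e$ leaves.
\item One sample against $\M$ if the experiment is plain. Otherwise, one sample against $\{j\}$ for each $j\in\M$.
\item A fixed observation whose law differs from that under hypothesis $1$ only under $*$, with divergence
\[
R:=D_0+\Delta+D/2,\quad D_0:=D(\mu_0\|\mu_1)+\sum_gD_g.
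\]
\end{enumerate}
Item 6 is made of a sample and bits against $\{*\}$ with the listed divergences. The term $D/2$ comes from a bit with noise $\epsilon$ that is erased with probability $1/2$. Padding with uninformative coordinates gives all experiments the same alphabet.

The parameters are chosen as follows.
\begin{itemize}
\item For a small $\delta>0$, fine guards have $e^\delta<\Lambda_g/n^u_{ij}<e^{2\delta}$.
\item Coarse guards share a value $D_g\geq D+m\log(1/\theta)$. Let $\Gamma^{\pm1}$, with $\Gamma>1$, be the likelihood ratios of this bit. Their thresholds exceed $\Gamma^m$ and $e^\delta n^u_{ij}$.
\item The remaining divergences are \emph{small}. These are $\Delta$, all the $D'_g$, and the $D_g$ of fine guards. Their bits together change each log-weight by at most $D/(8m)$. Also, $\omega:=(m\Delta+\sum_gD'_g)/D$ is small.
\item For a small $\delta_0$ and a large $L$, the values of $\log(\mu_1/\mu_0)$ are $\delta_0$-dense in $[-L,L]$, and $\E_{\mu_0}|\log(\mu_1/\mu_0)|\leq D/(8m^2)$. To arrange this, give tiny masses to symbols with the required ratios, and put the remaining mass on one more symbol.
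\end{itemize}
The proofs below dictate $\delta,\omega,\delta_0$ and $L$, in this order. The first three depend only on the machine, and $L$ does not depend on $\mu_0,\mu_1$. All these choices are effective.

Up to a positive factor, and terms common to all experiments, the KLZ objective at $(u,G)$ is
\begin{equation}\label{obj}
Dw(u)+\Delta(1-b(u))w(\M)+\sum_{g\in G}(D'_gw_{i_g}-D_gw_{j_g}).
\end{equation}
The selection thus depends only on the state. If $(u,G)$ is selected, then the guards of $u$ outside $G$ hold, and those in $G$ satisfy $w_{i_g}\geq\Lambda_gw_{j_g}$. The last two terms of (\ref{obj}) total at most $\omega D\max_jw_j$, so $u$ is within $\omega\max_jw_j$ of being heaviest.

\subsection{Analysis}
\begin{lemma}\label{plain}
If $(u,\emptyset)$ is selected at $w$, it is selected at $T_u^{-h}w$ for all $h\geq1$.
\end{lemma}
\begin{proof}
By (\ref{adm}), the map $T_u^{-h}$ does not increase $w_{i_g}/w_{j_g}$ for any guard $g$ of $u$. So $G=\emptyset$ remains best for $u$, and no new ties arise among the sets $G$.

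Now let $v\neq u$ and $t=\theta^{-h}-1$. The objective of $(u,\emptyset)$ rises by at least $tDw(u)$. That of $(v,G)$ rises by at most $tD(w(u\cap v)+\omega\max_jw_j)$. The set $u\setminus v$ contains a clock or a transition. Since the fine guards of $u$ hold, its weight is at least a fixed multiple of $\max_jw_j$. For small $\omega$, the first rise is therefore strictly larger.
\end{proof}

In a plain experiment, only item 1 changes the state. So between alarms the state moves as in Lemma \ref{skeleton}. In particular, from any state, the next alarm can occur only at a point of the skeleton started from that state.

\begin{lemma}\label{alarms}
From every prior, there are almost surely finitely many alarms.
\end{lemma}
\begin{proof}
First suppose that the state is within $\delta_0$ of a regular state. For small $\omega$ and $\delta_0$, the query prescribed by Lemma \ref{core} is selected and all its guards hold strictly. The experiment is then plain, and the next skeleton state is again within $\delta_0$ of a regular state. So no alarm ever occurs. Call such states \emph{safe}.

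Next consider the nonnegative function
\[
V(w)=\sum_{j\in\B}\log\frac{\max_{i\in\M}w_i}{w_j}.
\]
It is $2m$-Lipschitz in the log-weights. Hence the small bits and the samples together change it by at most $D/2$ in mean. Item 1 changes it by at most $m\log(1/\theta)$. Let $\Lambda$ be the largest coarse threshold and let $V_0=m\log(\Lambda/\theta)$. We claim that the mean change of $V$ in one step is at most $-D/2$ whenever $V>V_0$. Let $(u,G)$ be the selected experiment.

Suppose that $G$ contains a coarse guard. Up to a common factor, the large bit of each coarse $g\in G$ multiplies $w_{j_g}$ by $\Gamma^{\pm1}$, and raises $\log w_{j_g}$ by $D_g$ in mean. Fewer than $m$ such bits act on a given $j$, and then $w_j\leq\Gamma^{-m}\max_iw_i$. So these bits leave the maximum unchanged. They lower $V$ by at least $D+m\log(1/\theta)$ in mean, and the claim follows.

Suppose instead that $G$ contains no coarse guard. Then each $j\in\B\cap u$ is within a factor $\Lambda$ of the largest weight. Each $j\in\B\setminus u$ is within a factor $\Lambda$ of the largest weight outside $u$. Since $V>V_0$, the largest weight outside $u$ is less than $\theta\max_iw_i$. The maximum is thus attained in $u$ both before and after item 1. So the answer $0$ lowers $V$ by $|\B\setminus u|\log(1/\theta)$, and the answer $1$ raises it by the same amount. As $\B\setminus u$ contains a clock, item 1 lowers $V$ by at least $D$ in mean. This proves the claim.

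By optional stopping, the state visits $\{V\leq V_0\}$ infinitely often almost surely. The second case also shows that a plain skeleton step lowers $V$ when $V>V_0$. Therefore the first alarm at or after such a visit occurs with $V\leq V_1:=V_0+m\log(1/\theta)$. So if there are infinitely many alarms, infinitely many of them occur with $V\leq V_1$.

Consider such an alarm, and condition on all its observations except the samples. The resulting value of $V$ is at most a constant that does not depend on $\mu_0,\mu_1$. The resulting state is therefore within a constant distance $L$ of a code. Indeed, the weights in $\B$ are comparable to the maximum. Each counter weight is at most the maximum, so relative to it, it is comparable to $\eta^2\theta^{c}$ for some integer $c\geq0$.

The samples now shift the log-weights independently, through values that are $\delta_0$-dense in $[-L,L]$. With probability at least $p=(\min\mu_0)^m$, the new state is safe. So the probability of more than $n$ alarms with $V\leq V_1$ is at most $(1-p)^n$.
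\end{proof}

The alarms may also stop without the state becoming safe. The next lemma covers this case as well.

\begin{lemma}\label{legal}
A skeleton with no alarms eventually follows the standard run, selecting $A_e$ and then $B_e$ for each transition $e$.
\end{lemma}
\begin{proof}
At every step, all guards of the selected query hold. The same query cannot be repeated forever, since the guard that compares the two clocks would fail. Consider a state reached by a query $u$, at which a different query $v$ is selected.

Let $u$ belong to the transition $e$. Let $q_u$ be the source of $e$ if $u=A_e$, and its target if $u=B_e$. The map $T_u$ preserves ratios within $u$ and within its complement. With $y=\zeta w_\ha/w_\hb$, the fine guards of $u$ therefore give, up to factors $e^{O(\delta)}$,
\begin{align*}
w_e&=\eta w_\ha/y, & w_f&=\eta w_\ha &&(f\in\mathcal T\setminus\{e\}),\\
w_{q_u}&=\eta w_\ha, & w_p&=\eta\theta w_\ha/y &&(p\in\mathcal Q\setminus\{q_u\}).
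\end{align*}
The corresponding relations hold for $v$. If $v$ belongs to a different transition, the two expressions for $w_e$ give $y=e^{O(\delta)}$. Otherwise $q_u\neq q_v$, and the two expressions for $w_{q_u}$ give $y=\theta e^{O(\delta)}$.

The values $1$ and $\theta$ are those of $y$ at the regular states just before and just after $u$, in some order. Also, $y$ and the ratios within $u$ and within its complement determine all ratios in $\B$. So the coordinates in $\B$ are within $O(\delta)$ of those of a regular state.

In the normalization of that state, the guards of the selected query bound the counter weights by $2\eta^2/\theta$. For small $\delta$ and $\omega$, the comparisons at orders $1$ and $\eta$ in Lemma \ref{core} remain valid. The updates are multiplicative, so the error $O(\delta)$ does not grow. By induction, the skeleton consists from now on of pairs $A_e,B_e$ along a path of transitions.

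It remains to check the tests. Before each pair, let $c_l$ be the least integer $c$ with $\theta^{-c}w_{\hz_l}>w_{\hz_0}$. Each pair changes $c_l$ as its transition prescribes. The two fine guards between $\hz_0$ and $\hz_l$ noted after (\ref{adm}) have thresholds below $1$. So a zero transition is taken only if $c_l\leq0$, and a decrement only if $c_l\geq1$.

Thus the numbers $\max(c_l,0)$ obey the rules of the machine, except when a negative $c_l$ is incremented. This happens finitely often, since a nonpositive $c_l$ is never decremented. Afterwards the skeleton follows a run of the machine, and by Lemma \ref{program}(b) it joins the standard run.
\end{proof}

\begin{proof}[Proof of Theorem \ref{free}]
Every experiment has divergence $R$ against $*$, so $R^*\leq R$. Consider the four queries of the cycle in Lemma \ref{program}(b). They have label $0$, and each hypothesis in $\M$ lies in at least two of them. Mixing their plain experiments uniformly gives $R^*\geq D_0+\Delta+D/2=R$.

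By Lemmas \ref{alarms} and \ref{legal}, almost surely KLZ eventually follows the standard run, up to a finite random shift. Starting from any fixed time, the waiting times between new maxima of $\rv X_n$ are independent and identically distributed, with mean $1/(1-2\epsilon)$ and finite variance. Apply Kolmogorov's strong law from each of the countably many starting times. With $t_N=\lfloor(1-2\epsilon)N/2\rfloor$, the first $N$ experiments then complete $t_N+o(N)$ transitions. Of these experiments, $N(1-\lambda_{t_N})+o(N)$ have label $0$. Here $\lambda_t$ refers to the standard run and is not random.

Each completed transition multiplies $w(\M)$ by $\theta$ through item 1, up to an overall bounded factor, and $\rv K_N-\rv X_N=o(N)$. The other observations multiply all weights in $\M$ by a common factor, whose logarithm is bounded and has conditional mean $-D_0-\Delta(1-b(u))$. Hence, almost surely,
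\[
-\tfrac1N\log w(\M)=R-\Delta\lambda_{t_N}+o(1),
\]
while $-\frac1N\log w_*\to R$. It follows that
\begin{equation}\label{as}
\tfrac1N\mathcal C_1(\rho(N+1))=R^*-\Delta\lambda_{t_N}+o(1)\quad\text{a.s.}
\end{equation}
By bounded convergence, $J_N(\mathrm{KLZ})=R^*-\Delta\lambda_{t_N}+o(1)$. Taking the lower limit completes the proof.
\end{proof}

Since (\ref{as}) holds from every posterior, it holds for any strategy that almost surely agrees with KLZ from some time on. In particular, an exploration phase that ends almost surely cannot change the rate.

\begin{corollary}
There is a rational model in which KLZ has the same uncomputable rate for every prior. Deciding whether KLZ is optimal in a rational model with the uniform prior is $\Pi^0_3$-complete. It remains $\Pi^0_3$-hard among models whose rate does not depend on the prior.
\end{corollary}
\begin{proof}
For the first statement, take $\limsup_sx_s$ uncomputable, and recall that $R^*$ and $\Delta$ are computable.

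Let $(q_N)$ be the sequence in Lemma \ref{necessary}. Then $\eff=1$ if and only if for every $i$ there is $n$ such that $q_N>1-1/i$ for all $N\geq n$. So optimality is $\Pi^0_3$.

Finiteness of a computably enumerable set is $\Sigma^0_2$-complete \cite{soare}. Hence any $\Pi^0_3$ statement can be effectively rewritten as ``all of $W_1,W_2,\dots$ are finite'', for uniformly enumerable sets $W_i$. Enumerate these sets in parallel. Let $x_s=1/i$ if step $s$ adds an element to $W_i$, and let $x_s=0$ if it adds none. The statement holds if and only if $\limsup_sx_s=0$. By Theorem \ref{free}, this is equivalent to optimality of KLZ.
\end{proof}

\section{Numerical Examples}\label{sec:num}
We use $\epsilon=0.2$, as in the first simulation of \cite{knm}. Then $\theta=1/4$ and $\kappa\approx0.541$. Both examples are exact calculations.

\subsubsection{A counterexample to the conjecture}
Arrange twelve alternate hypotheses in a $3\times4$ grid, with the rows and columns as queries. Cycling through the rows gives rate $D/3$. This is optimal, since no query contains two diagonal cells.

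Give the columns weights $8,6,4,3$, split equally among the rows. Along the skeleton the column weights are
\begin{multline*}
(8,6,4,3)\to(2,6,4,3)\to(2,\tfrac32,4,3)\\
\to(2,\tfrac32,1,3)\to\tfrac14(8,6,4,3).
\end{multline*}
Indeed, the heaviest column carries $8/21$ or $2/5$ of the total weight at each step, while every row carries $1/3$. So KLZ never selects a row, and Lemma \ref{skeleton} gives $\eff=3/4$.

\subsubsection{A grid for Theorem \ref{universal}}
The conditions (\ref{gridcond}) hold for $r=4$, $r'=6$ and
\begin{align*}
\pi&=(52,51,49,48)/200,\\
\pi'&=(52,42,35,28,24,19)/200.
\end{align*}
One may take $\sigma=3$ and $\zeta=0.9$. In the resulting model, every $\Sigma_2$ number in $[7/8,1]$ is the efficiency for some rational prior.

\section{Conclusion}\label{sec:conc}
We determined the possible efficiencies of KLZ. Apart from an elementary lower bound, the only restriction is that the efficiency be the lower limit of a computable sequence. No decidable condition characterizes the models in which KLZ is optimal, even when the prior is irrelevant. This contrasts with the variant in \cite{fixed}, whose vanishing exponent makes it optimal in every model.

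The undecidability constructions are large and rely on exact equalities among likelihoods, so they leave open whether the rate is computable for generic models. The constant $\Delta$ in Theorem \ref{free} is small, and we do not know whether every efficiency in Corollary \ref{values} can be attained independently of the prior.

\begin{thebibliography}{20}
\bibitem{knm} D. Kartik, A. Nayyar and U. Mitra, ``Sequential experiment design for hypothesis verification,'' arXiv:1812.01137, 2018.
\bibitem{chernoff} H. Chernoff, ``Sequential design of experiments,'' \emph{Ann. Math. Statist.}, vol. 30, 1959.
\bibitem{ejs} M. Naghshvar and T. Javidi, ``Extrinsic Jensen-Shannon divergence with application in active hypothesis testing,'' in \emph{Proc. IEEE ISIT}, 2012.
\bibitem{tf} C. Tatsuoka and T. Ferguson, ``Sequential classification on partially ordered sets,'' \emph{J. R. Stat. Soc. B}, vol. 65, 2003.
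\bibitem{anom} D. Kartik, A. Nayyar and U. Mitra, ``Testing for anomalies: Active strategies and non-asymptotic analysis,'' arXiv:2005.07696, 2020.
\bibitem{fixed} D. Kartik, A. Nayyar and U. Mitra, ``Fixed-horizon active hypothesis testing,'' arXiv:1911.06912, 2019.
\bibitem{nowak} R. D. Nowak, ``The geometry of generalized binary search,'' arXiv:0910.4397, 2009.
\bibitem{mhc} O. Madani, S. Hanks and A. Condon, ``On the undecidability of probabilistic planning and related stochastic optimization problems,'' \emph{Artif. Intell.}, vol. 147, 2003.
\bibitem{gam} D. Gamarnik, ``On deciding stability of constrained homogeneous random walks and queueing systems,'' \emph{Math. Oper. Res.}, vol. 27, 2002.
\bibitem{gk} D. Gamarnik and D. Katz, ``On deciding stability of multiclass queueing networks under buffer priority scheduling policies,'' \emph{Ann. Appl. Probab.}, vol. 19, 2009.
\bibitem{afp} G. P. Andrade, R. Frongillo and G. Piliouras, ``No-regret learning in games is Turing complete,'' arXiv:2202.11871, 2022.
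\bibitem{hirota} D. Hirota, ``When basin probabilities become noncomputable in replicator dynamics,'' arXiv:2612.02944, 2026.
\bibitem{fs} Y. Freund and R. E. Schapire, ``Adaptive game playing using multiplicative weights,'' \emph{Games Econom. Behav.}, vol. 29, 1999.
\bibitem{frpu} U. Feige, P. Raghavan, D. Peleg and E. Upfal, ``Computing with noisy information,'' \emph{SIAM J. Comput.}, vol. 23, 1994.
\bibitem{johnson} D. S. Johnson, ``Approximation algorithms for combinatorial problems,'' \emph{J. Comput. System Sci.}, vol. 9, 1974.
\bibitem{bbkpt} V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou and J. N. Tsitsiklis, ``Deciding stability and mortality of piecewise affine dynamical systems,'' \emph{Theoret. Comput. Sci.}, vol. 255, 2001.
\bibitem{hm} M. Hochman and T. Meyerovitch, ``A characterization of the entropies of multidimensional shifts of finite type,'' \emph{Ann. of Math.}, vol. 171, 2010.
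\bibitem{zw} X. Zheng and K. Weihrauch, ``The arithmetical hierarchy of real numbers,'' \emph{Math. Log. Q.}, vol. 47, 2001.
\bibitem{mr} A. R. Meyer and D. M. Ritchie, ``The complexity of loop programs,'' in \emph{Proc. 22nd ACM National Conference}, 1967.
\bibitem{soare} R. I. Soare, \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.
\end{thebibliography}

\end{document}
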